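# Recursive sliced average variance estimation in high dimension: the exact range of asymptotic linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nkou (2024) states that a recursive kernel estimator of the sliced average variance estimation (SAVE) matrix is root-$n$ asymptotically normal, for a fixed number $d$ of predictors and smoothness four. We let $d$ grow with $n$, without sparsity, and assume only Hölder smoothness $s>1/4$. A one-pass stochastic approximation estimator attains the minimax rate $n^{-1/2}+(\sqrt d/n)^{4s/(4s+1)}$ for linear functionals of the matrix. It is asymptotically linear and normal when $d=o(n^{1-1/(4s)})$. If the rank is fixed and known and the nonzero eigenvalues are bounded below, a second one-pass estimator has these properties when $d=o(n)$, and so do its estimated directions. No estimator can extend either range of asymptotic linearity, even for Gaussian predictors.

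## 1. Introduction

Let $Y$ be a real response and $X\in\mathbb R^d$ a predictor, standardized so that $\mathbb EX=0$ and $\operatorname{cov}(X)=I$. Sufficient dimension reduction looks for a $d\times N$ matrix $B$ such that $Y$ and $X$ are independent given $B^TX$. Two classical methods are sliced inverse regression (SIR) [7] and SAVE [3]. The latter is based on
$$\Lambda=\mathbb E\big[(I-\operatorname{cov}(X|Y))^2\big].$$
The range of $\Lambda$ lies in that of $B$ under the linearity and constant covariance conditions, which hold for Gaussian $X$.

For fixed $d$, root-$n$ normality was obtained for a kernel estimator by Zhu and Zhu [17], and for a bias-corrected slicing estimator by Li and Zhu [8]. Nkou [13] brought in stochastic approximation. Theorem 1 of [13] gives a normal limit for $\sqrt n\operatorname{tr}A^T(\widehat\Lambda_n-\Lambda)$, for each matrix $A$. It assumes that $d$ is fixed, and that the density of $Y$ and its products with the conditional moments of $X$ have Lipschitz third derivatives. The smoothers in [13] are recursive, but the matrix estimator evaluates them at all past responses.

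Less is known when $d$ grows. SIR and cumulative slicing are consistent if and only if $d/n\to0$ [9, 16]. The closest distributional result we know is that of Zhu, Zhu and Feng [18]. They prove normality when $d=o(n^{1/2})$ for cumulative slicing, whose target matrices differ from $\Lambda$ and need no smoothing.

We extend the conclusion of [13] to growing $d$, using new recursive estimators, and determine how fast $d$ may grow. With smoothness $s$ the range is $d=o(n^{1-1/(4s)})$. This is $o(n^{3/4})$ for Lipschitz moments and $o(n^{15/16})$ for smoothness four. Under a rank and eigenvalue condition it is $d=o(n)$ for every $s>1/4$.

Several ideas come from earlier work. Averaging estimated influence functions along a stream is due to van der Laan and Lendle [14]. Fitting undersmoothed nuisance functions on separate samples is the double cross-fitting of Newey and Robins [12]; see also [10]. For quadratic functionals, the threshold $s=1/4$ [1] and the rate $\sqrt d/n$ (see [2]) are classical, and our lower bounds use the mixture method [4]. The analogue of our result on directions for principal components is in [6]. We treat an unknown covariance by the device of [5].

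Section 2 defines the estimators and Section 3 states the results. Section 4 discusses examples. The theorems are proved in Section 5, using a lemma proved in Section 6.

## 2. Estimation of the SAVE matrix by stochastic approximation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms, and $\langle y\rangle=1+|y|$. Put
$$W=(X,XX^T),\qquad \mu(y)=\mathbb E(W|Y=y)=(r(y),R(y)),\qquad M=I-R+rr^T,$$
so that $\Lambda=\mathbb EM(Y)^2$. The norm of a pair is $\|(r,R)\|=\max(|r|,\|R\|)$. Fix $s>1/4$ and $\kappa\ge0$, and let $p=\lceil s\rceil-1$ and $a=16\kappa+4$.

### 2.1. The smoother

Let $k\ge1$ be a resolution. For each integer $j$ with $\langle j\rangle^a\le k$, cut $I_j=[j,j+1)$ into $k_j=\lceil k\langle j\rangle^{-a}\rceil$ cells of length $h=1/k_j$. For $y$ in the cell $C=[c,c+h)$, let $z(y)$ be the vector with entries $((y-c)/h)^i$, $0\le i\le p$.

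Given a sample with $n_C$ responses in $C$, put
$$G_C=\sum_{Y_i\in C}z(Y_i)z(Y_i)^T+\tau_CJ,\qquad \tau_C=1+n_Ch^{2s},\qquad J=\operatorname{diag}(0,1,\dots,1).$$
The smoother $\widehat\mu(y)=\sum_iw_i(y)W_i$ is defined as follows.

- If $y\in C$ and $n_C\ge1$, then $w_i(y)=z(y)^TG_C^{-1}z(Y_i)\mathbf 1_{\{Y_i\in C\}}$.
- If the cell of $y$ is empty, $\widehat\mu(y)$ is the average of the $W_i$ over the nearest occupied cell to its left in the same $I_j$.
- If there is no such cell, or if $y$ lies in no cell, $\widehat\mu(y)=0$.

Only running sums over cells are needed to compute it.

### 2.2. The recursion

For four pairs $\mu_l=(r_l,R_l)$ let
$$F(\mu_1,\mu_2,\mu_3,\mu_4)=(I-R_1+r_2r_1^T)(I-R_3+r_3r_4^T).\tag{2.1}$$
This map is affine in each argument, and $F(\mu,\mu,\mu,\mu)=M^2$.

Epoch $t$ consists of the indices $2^t<i\le2^{t+1}$. During this epoch we use four smoothers $\widehat\mu_l=(\widehat r_l,\widehat R_l)$ of resolution
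$$k(t)=(2^t/\sqrt d)^{2/(4s+1)}.$$
They are built during epoch $t-1$, one from each residue class of indices modulo 4. Before the first epoch with $2^t\ge8\sqrt d$, they are set to zero. With all smoothers evaluated at $Y_i$, define
$$\begin{aligned}\widehat\psi_i={}&F(W_i,\widehat\mu_2,\widehat\mu_3,\widehat\mu_4)+F(\widehat\mu_1,W_i,\widehat\mu_3,\widehat\mu_4)+F(\widehat\mu_1,\widehat\mu_2,W_i,\widehat\mu_4)\\&+F(\widehat\mu_1,\widehat\mu_2,\widehat\mu_3,W_i)-3F(\widehat\mu_1,\widehat\mu_2,\widehat\mu_3,\widehat\mu_4).\end{aligned}$$
The estimator is the Robbins–Monro sequence
$$\widehat\Lambda_n=(1-\gamma_n)\widehat\Lambda_{n-1}+\gamma_n\widehat\psi_n,\qquad\gamma_n=1/n.\tag{2.2}$$
Each observation is read once. Our results also hold for the symmetric part of $\widehat\Lambda_n$.

More generally, for a triple of matrices $\Theta=(T,\Gamma,T')$, let $\widehat\Lambda_n(\Theta)$ be the same recursion with (2.1) replaced by
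$$(T-R_1+r_2r_1^T)\,\Gamma\,(T'-R_3+r_3r_4^T).\tag{2.3}$$

### 2.3. The case of known rank

Suppose that $\Lambda$ has rank $N$. Use the first $n_0$ observations and the cells of resolution $k_0=\log(n_0/d)$ to form
$$\widehat B_C=\frac1{n_0}\sum_{i\le n_0}(I-X_iX_i^T)\mathbf 1_{\{Y_i\in C\}},\qquad \widehat m_C=\frac1{n_0}\sum_{i\le n_0}X_i\mathbf 1_{\{Y_i\in C\}}.$$
Let the columns of $V$ be $N$ leading orthonormal eigenvectors of $\widehat\Omega=\sum_C(\widehat B_C^2+\widehat m_C\widehat m_C^T)$.

Send the later observations alternately to two streams $j=1,2$. Each stream runs Section 2.2 in dimension $N$ on $(V^TX_i,Y_i)$, with $\Theta=(I,\Gamma,I)$. The result is linear in $\Gamma$ and is stored as a map $\widehat K_j(\cdot)$. With its own smoothers, each stream also keeps the running mean $\overline\Xi_j$ of the $d\times N$ matrices
$$\Xi_i=\big\{V-X_i(V^TX_i-\widehat r_1)^T\big\}\big(I_N-\widehat R_3+\widehat r_3\widehat r_4^T\big).$$

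Put $\widehat U_j=\overline\Xi_j(V^T\overline\Xi_j)^{-1}$, or zero if the inverse does not exist, and $\widehat U=(\widehat U_1+\widehat U_2)/2$. Let $\widehat\Gamma$ be the symmetric part of $\widehat U_1^T\widehat U_2$, and $\widehat K$ that of $\{\widehat K_1(\widehat\Gamma)+\widehat K_2(\widehat\Gamma)\}/2$. The second estimator is
$$\widetilde\Lambda_n=\widehat U\widehat K\widehat U^T.$$
Let $(\widehat\lambda_j,\widehat z_j)$ be the eigenpairs of $\widehat K\widehat\Gamma$ in decreasing order, with $\widehat z_j^T\widehat\Gamma\widehat z_j=1$. The estimated directions are $\widehat\beta_j=\widehat U\widehat z_j$.

## 3. Assumptions and main results

The dimension and the law of $(X,Y)$ may change with $n$. The constants $s,\kappa,L,N$ are fixed, and $\lesssim$ hides factors depending only on them. Put $\rho(y)=\langle y\rangle^\kappa$.

**A1.** $\mathbb E(|u^TX|^6\,|\,Y)\le L\rho(Y)^3$ for every unit vector $u$.

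**A2.** The function $\mu$ has a $p$ times differentiable version on $\mathbb R$, with $\|\mu^{(i)}(y)\|\le L\rho(y)$ for $0\le i\le p$ and
$$\|\mu^{(p)}(y)-\mu^{(p)}(y')\|\le L\rho(y)|y-y'|^{s-p}\quad\text{for }|y-y'|\le1.$$

**A3.** $\mathbb E\langle Y\rangle^{8\kappa+2sa}\le L$.

The response need not have a density. Assumption A3 does not appear in [13]; it takes the place of the tail condition A6 there. The next two assumptions are not used in Theorem 1.

**A4.** $\mathbb E\exp\{(u^TX)^2/L\}\le2$ for every unit vector $u$.

**A5.** $\Lambda$ has rank $N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge1/L$ and orthonormal eigenvectors $\beta_1,\dots,\beta_N$.

Let $\mathcal P$ be the class of standardized laws satisfying A1–A3, and $\mathcal P_N$ the class satisfying A1–A5. Define
$$D=I-(X-r(Y))(X-r(Y))^T,\qquad \psi=M(Y)D+DM(Y)-M(Y)^2,\qquad\varphi=\psi-\Lambda.$$
Then $\mathbb E\varphi=0$. Let $\overline\varphi_n$ be the sample mean of $\varphi$, and put
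$$\sigma_A^2=\operatorname{var}(\operatorname{tr}A^T\psi),\qquad \varepsilon_{n,d}=\min\big\{1,(\sqrt d/n)^{4s/(4s+1)}\big\}.$$

We call an estimator $\Lambda_n^*$ *asymptotically linear* over a class if, uniformly over the class and over $\|A\|_*\le1$,
$$\operatorname{tr}A^T(\Lambda_n^*-\Lambda-\overline\varphi_n)=o_p(n^{-1/2}).\tag{3.1}$$
By A1–A3, $\mathbb E|\operatorname{tr}A^T\psi|^3\lesssim\|A\|_*^3\,\mathbb E\rho(Y)^{12}\lesssim\|A\|_*^3$. Hence (3.1) and Lyapunov's theorem give
$$\sqrt n\,\operatorname{tr}A^T(\Lambda_n^*-\Lambda)/\sigma_A\xrightarrow{\ \mathscr D\ }\mathcal N(0,1)\tag{3.2}$$
along any sequence of laws and matrices for which $\sigma_A/\|A\|_*$ is bounded away from zero.

**Theorem 1.** *Under A1–A3, for all $n$, $d$ and $A$,*
$$\mathbb E\big|\operatorname{tr}A^T(\widehat\Lambda_n-\Lambda-\overline\varphi_n)\big|\lesssim\|A\|_*\,\varepsilon_{n,d}.$$
*In particular, $\mathbb E|\operatorname{tr}A^T(\widehat\Lambda_n-\Lambda)|\lesssim\|A\|_*(n^{-1/2}+\varepsilon_{n,d})$. If*
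$$d=o\big(n^{1-1/(4s)}\big),$$
*then $\widehat\Lambda_n$ is asymptotically linear over $\mathcal P$ and (3.2) holds. In (3.2) one may replace $\sigma_A^2$ by the sample variance of $\operatorname{tr}A^T\widehat\psi_i$, $i\le n$.*

For a fixed law, it follows that $\sqrt n(\widehat\Lambda_n-\Lambda)$ converges to a centred Gaussian matrix for every $s>1/4$.

**Theorem 2.** *Let $d=o(n)$, and choose $n_0$ with $d/n_0\to0$ and $n_0/n\to0$. Then $\widetilde\Lambda_n$ is asymptotically linear over $\mathcal P_N$.*

*Suppose also that $j\le N$ and that $\lambda_j$ is simple and at distance at least $1/L$ from the other eigenvalues. Then, for a suitable sign of $\widehat\beta_j$ and any sequence of unit vectors $u$,*
$$\widehat\lambda_j-\lambda_j=\beta_j^T\overline\varphi_n\beta_j+o_p(n^{-1/2}),\qquad u^T(\widehat\beta_j-\beta_j)=u^T(\lambda_jI-\Lambda)^+\overline\varphi_n\beta_j+o_p(n^{-1/2}),$$
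*where $+$ denotes the Moore–Penrose inverse.*

The next theorem shows that the rate and both ranges are optimal among all estimators, recursive or not.

**Theorem 3.** *Let $s>0$ be arbitrary and $L\ge L_0(s,\kappa,N)$. There is $c>0$ such that the following hold, even if the classes are restricted to $X\sim\mathcal N(0,I)$.*

*(i) For $d\ge2$, every estimator $\Lambda^*_n$ satisfies*
$$\sup_{\mathcal P}\mathbb P\big\{|(\Lambda_n^*-\Lambda)_{11}|\ge c(n^{-1/2}+\varepsilon_{n,d})\big\}\ge1/4.$$
*No estimator is asymptotically linear over $\mathcal P$ unless $d=o(n^{1-1/(4s)})$. In particular, none is if $s\le1/4$.*

*(ii) For $d\ge2N$, every estimator satisfies*
$$\sup_{\mathcal P_N}\mathbb P\big\{|(\Lambda_n^*-\Lambda)_{11}|\ge c\min(1,\sqrt d/n)\big\}\ge1/4.$$
*No estimator is asymptotically linear over $\mathcal P_N$ unless $d=o(n)$.*

Like [13], Theorems 1 and 2 take the standardization as known. This is a real restriction when $d$ grows. In Theorem 1 it can be removed at the price of a second pass.

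**Theorem 4.** *Suppose we observe $(Z_i,Y_i)$, where $(Z,Y)$ satisfies A1–A4, and $\mathbb EZ$ and $\Sigma=\operatorname{cov}(Z)\succeq I/L$ are unknown. Let $X=\Sigma^{-1/2}(Z-\mathbb EZ)$ and*
$$g(S)=\mathbb E\big[(I-S^{-1/2}\operatorname{cov}(Z|Y)S^{-1/2})^2\big].$$
*If $d=o(n^{1-1/(4s)})$, the estimator of Section 5.5 satisfies (3.1) with $\varphi$ replaced by*
$$\varphi+g'(\Sigma)\big[(Z-\mathbb EZ)(Z-\mathbb EZ)^T-\Sigma\big].$$

All our estimators use $s$ and $\kappa$. We do not study adaptation, or Theorem 2 with unknown $\Sigma$.

## 4. Examples and comparison of variances

Let $X\sim\mathcal N(0,I_d)$, $T=\beta^TX$ with $|\beta|=1$, and $Y=q(T)+\epsilon$. Here $q$ is a polynomial and $\epsilon$ is an independent standard normal variable. Both simulation models of [13] have this form.

The conditional density of $T$ is proportional to $\exp\{-t^2/2-(y-q(t))^2/2\}$. Its normalizing constant is at least $c_1e^{-c_2y^2}$, so all conditional moments of $T$ grow at most polynomially in $y$. The derivatives of $\mathbb E(T^i|Y=y)$ are joint conditional cumulants of $T^i$ and $q(T)$, so they do too. Hence A1–A4 hold for every $s$, with $\kappa$ and $L$ free of $d$. If $\mathbb E[Tq(T)]\ne0$, as in those two models, A5 holds with $N=1$.

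The function $\varphi$ is the efficient influence function when the law of $(X,Y)$ is unrestricted. Indeed, multiply the law by $1+tf$, with $f$ bounded and centred. The law of $Y$ is multiplied by $1+t\mathbb E(f|Y)$, and $\mu$ has derivative $\mathbb E\{f(W-\mu)|Y\}$ at $t=0$. Thus $\Lambda$ has derivative $\mathbb E(f\psi)$.

The variance displayed in [13] differs from $\sigma_A^2$. When $d=1$ and $r\equiv0$, it is the variance of $(1-R)^2+4(R-1)(X^2-R)$, with $R=R(Y)$. Our $\psi$ has the coefficient 2 in place of 4. The two summands are uncorrelated, so in this case our variance is no larger.

## 5. Proofs

### 5.1. Preliminary results

Let $\pi$ be the law of $Y$. Let $h(y)$ be the length of the cell of $y$, with $h(y)=1$ if $y$ lies in no cell. We have $k_j\le2k\langle j\rangle^{-a}$ and $h(y)\lesssim\langle y\rangle^a/k$. By A3, therefore,
$$\sum_j\rho(j)^8k_j\lesssim k,\qquad\sum_j\rho(j)^8\sqrt{k_j}\lesssim\sqrt k,\qquad\int\rho^8h^{2s'}d\pi\lesssim k^{-2s'}\quad(0<s'\le s).\tag{5.1}$$

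For a smoother, put $w(y)=(w_i(y))_i$ and
$$b(y)=\sum_iw_i(y)\mu(Y_i)-\mu(y),\qquad\bar b(y)=\|b(y)\|/\rho(y).$$
Note that $w_i(y)=0$ unless $|Y_i-y|\le1$.

**Lemma 5.1.** *Under A2 and A3, a smoother of resolution $k$ built on $m\ge1$ observations satisfies:*

*(a) $|w(y)|+\bar b(y)\lesssim1$ for all $y$;*

*(b) $\mathbb E\int\rho^8|w|^2d\pi\lesssim k/m$ and $\mathbb E\int\rho^8\bar b^2d\pi\lesssim k^{-2s}+\sqrt k/m$;*

*(c) $\mathbb E\sum_i(\int|w_i|f\,d\pi)^2\lesssim m^{-1}\int f^2d\pi$ for every deterministic $f\ge0$.*

The proof is in Section 6.

In the rest of this subsection $F$ is the general map (2.3), where the matrices of $\Theta$ are deterministic and have norms $\lesssim1$. We do not assume that $X$ is standardized. Expand
$$F(\mu(y)+\zeta_1,\dots,\mu(y)+\zeta_4)=\sum_{S\subset\{1,2,3,4\}}F_S(y;\zeta_S),$$
where $F_S$ is linear in each $\zeta_l$, $l\in S$. The *weak norm* of a random pair $\zeta=(x,B)$ is the supremum of $\|u^Tx\|_{L^2}$ and $\|u^TBv\|_{L^2}$ over unit vectors $u,v$.

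**Lemma 5.2.** *Let $\zeta_l$, $l\in S$, be independent, with weak norms at most $\rho(y)\sigma_l$. For unit vectors $u,v$,*
$$\mathbb E\{u^TF_S(y;\zeta_S)v\}^2\lesssim d\,\rho(y)^8\prod_{l\in S}\sigma_l^2.$$
*The factor $d$ can be omitted if at most one $\zeta_l$ is random.*

**Proof.** The quantity $u^TF_Sv$ is a sum of at most nine terms $\alpha^T\Gamma\alpha'$. Here $\alpha$ is $T^Tu$, $-R_1^Tu$ or $r_1(r_2^Tu)$, where $(r_l,R_l)$ equals $\zeta_l$ for $l\in S$ and $\mu(y)$ otherwise. The vector $\alpha'$ is formed likewise from arguments 3 and 4.

By independence, $\|\mathbb E\alpha\alpha^T\|$ is at most a constant times the product of the squared weak norms of its factors. The same holds for $\alpha'$. For independent vectors $\alpha,\alpha'$,
$$\mathbb E(\alpha^T\Gamma\alpha')^2=\operatorname{tr}\big(\Gamma^T\,\mathbb E[\alpha\alpha^T]\,\Gamma\,\mathbb E[\alpha'\alpha'^T]\big)\le d\|\Gamma\|^2\|\mathbb E\alpha\alpha^T\|\|\mathbb E\alpha'\alpha'^T\|.\tag{5.2}$$
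If one vector is deterministic, the matrix under the trace has rank at most one, and $d$ is not needed. $\square$

Put $\xi=W-\mu(Y)$ and $\psi^\Theta=F_\emptyset(Y)+\sum_lF_{\{l\}}(Y;\xi)$. Then
$$\mathbb E\psi^\Theta=\Lambda(\Theta):=\mathbb E\big[(T-\operatorname{cov}(X|Y))\,\Gamma\,(T'-\operatorname{cov}(X|Y))\big].$$
We have $D-M=-(XX^T-R)+r(X-r)^T+(X-r)r^T$. Consequently,
$$\psi^{(I,\Gamma,I)}=M\Gamma D+D\Gamma M-M\Gamma M.\tag{5.3}$$

**Proposition 5.1.** *Assume A1–A3. Let $\|A\|_*\le1$ and $\Delta_i=\operatorname{tr}A^T(\widehat\psi_i-\psi_i^\Theta)$. Then*
$$\mathbb E\Big|\frac1n\sum_{i\le n}\Delta_i\Big|\lesssim\varepsilon_{n,d},\qquad\frac1n\sum_{i\le n}\mathbb E\Delta_i^2\lesssim\varepsilon_{n,d}+n\varepsilon_{n,d}^2.$$

**Proof.** By the singular value decomposition we may take $A=uv^T$ with $|u|=|v|=1$. Consider an epoch $t$ with $2^t\ge8\sqrt d$. Its four smoothers are independent, and each uses $m=2^{t-3}$ observations. Write $k=k(t)$ and $\delta_t=(\sqrt d/2^t)^{4s/(4s+1)}$. Then
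$$k^{-2s}=\delta_t,\qquad\sqrt{dk}/m=8\delta_t,\qquad2^t\delta_t\ge1.$$

**Step 1: expansion.** Let $(X,Y)$ be an observation of this epoch, and put $e_l=\widehat\mu_l(Y)-\mu(Y)$. In the expansion of $\widehat\psi$, the term $F_S(Y;e_S)$ has coefficient $(4-|S|)-3$. Thus
$$\widehat\psi-\psi^\Theta=\sum_{|S|\ge2}\Big\{\sum_{l\in S}F_S(Y;\xi\text{ in place }l,\ e_{S\setminus\{l\}})+(1-|S|)F_S(Y;e_S)\Big\}.\tag{5.4}$$
Write $e_l=b_l+\eta_l$, where $\eta_l=\sum_iw_i^l\xi_i^l$ and superscripts indicate the training sample. Given all the responses, $\xi,\eta_1,\dots,\eta_4$ are independent and centred. The weak norm of $\xi$ is then $\lesssim\rho$, and that of $\eta_l$ is $\lesssim\rho|w^l|$.

**Step 2: second moment.** Expand (5.4) in the $b_l$ and $\eta_l$, and apply Lemmas 5.2 and 5.1(a) given the responses. A term containing some $\eta_l$ has conditional second moment $\lesssim d\rho^8|w^l|^2$. Any other term contains some $b_l$ and at most one random argument, so its conditional second moment is $\lesssim\rho^8\bar b_l^2$. Lemma 5.1(b) gives
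$$\mathbb E\Delta^2\lesssim\delta_t+dk/m\lesssim\delta_t+2^t\delta_t^2.\tag{5.5}$$

**Step 3: conditional mean.** Given the training samples, the terms of (5.4) containing $\xi$ have mean zero. It remains to bound
$$\mathcal I_{S,S'}=\int u^TF_S\big(y;\eta_{S'}(y),b_{S\setminus S'}(y)\big)v\,d\pi(y),\qquad S'\subset S,\quad|S|\ge2.$$
If $S'=\emptyset$, then $|\mathcal I_{S,S'}|\lesssim\int\rho^4\bar b_l\bar b_{l'}d\pi$ for two indices $l,l'\in S$. Its expectation is $\lesssim\delta_t$.

Otherwise choose $l\in S'$ and $l'\in S\setminus\{l\}$, with $l'\in S'$ if $|S'|\ge2$. Put
$$(d_*,f)=(1,\rho^4\bar b_{l'})\ \text{ if }|S'|=1,\qquad(d_*,f)=(d,\rho^4|w^{l'}|)\ \text{ if }|S'|\ge2.$$
Insert $\eta_j=\sum_iw^j_i\xi^j_i$ for $j\in S'$. Given the responses, the resulting terms, indexed by $(i_j)_{j\in S'}$, are orthogonal. Minkowski's integral inequality and Lemma 5.2 give
$$\mathbb E(\mathcal I_{S,S'}^2\,|\,\text{responses})\lesssim d_*\sum_{(i_j)}\Big(\int\rho^4\prod_{j\in S'}|w^j_{i_j}|\prod_{j\in S\setminus S'}\bar b_j\,d\pi\Big)^2\lesssim d_*\sum_i\Big(\int|w_i^l|f\,d\pi\Big)^2.$$
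The last step uses Minkowski's inequality in the indices other than $i_l$, followed by Lemma 5.1(a).

The function $f$ is independent of sample $l$. By Lemma 5.1(c) and (b), $\mathbb E\mathcal I_{S,S'}^2$ is $\lesssim\delta_t/m$ in the first case and $\lesssim dk/m^2$ in the second. Both bounds are $\lesssim\delta_t^2$. Hence
$$\mathbb E\big|\mathbb E(\Delta\,|\,\text{training samples})\big|\lesssim\delta_t.\tag{5.6}$$

**Step 4: summation.** Given the training samples, the $\Delta_i$ of epoch $t$ are i.i.d. By (5.5) and (5.6), any partial sum of them has $L^1$ norm
$$\lesssim2^t\delta_t+(2^t\delta_t+4^t\delta_t^2)^{1/2}\lesssim2^t\delta_t.$$
These bounds grow geometrically in $t$, so their sum over $2^t<n$ is $\lesssim n\varepsilon_{n,d}$.

The smoothers are set to zero for at most $\min(n,16\sqrt d)\lesssim n\varepsilon_{n,d}$ indices. For these, $\widehat\psi_i$ is an affine function of $X_iX_i^T$ and $\mathbb E\Delta_i^2\lesssim1$. This proves the first claim. Summing (5.5) proves the second. $\square$

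We shall also use the following standard fact [15, Remark 5.40]. For $m\ge d$ i.i.d. vectors satisfying A4, the sample mean and the sample second moment matrix have expected errors $\lesssim\sqrt{d/m}$, in Euclidean and operator norm respectively.

### 5.2. Proof of Theorem 1

Apply Proposition 5.1 with $\Theta=(I,I,I)$, so that $\psi^\Theta=\psi$. The first bound gives the stated inequality. Moreover, $\sqrt n\,\varepsilon_{n,d}\to0$ exactly when $d=o(n^{1-1/(4s)})$.

In that case the second bound shows that the sample variances of $\operatorname{tr}A^T\widehat\psi_i$ and $\operatorname{tr}A^T\psi_i$ differ by $o_p(\|A\|_*^2)$. The latter equals $\sigma_A^2+o_p(\|A\|_*^2)$ by the third moment bound of Section 3. $\square$

### 5.3. Proof of Theorem 2

It suffices to consider arbitrary sequences of laws in $\mathcal P_N$ and of matrices with $\|A\|_*\le1$. Let $P$ be the orthogonal projection onto the range of $\Lambda$, and $Q=I-P$. From $Q\Lambda Q=0$ we get $QM(Y)=0$ almost surely. Standardization gives $\mathbb EM=\mathbb Err^T$. Therefore
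$$QM(Y)=0,\qquad Qr(Y)=0,\qquad Q(I-R(Y))=0\quad\text{almost surely}.\tag{5.7}$$

**Step 1: the initial subspace.** Let $B_C$ and $m_C$ be the expectations of $\widehat B_C$ and $\widehat m_C$. Their norms are at most one. Put $\Omega=\sum_C(B_C^2+m_Cm_C^T)$, so that $Q\Omega=0$. There are $O(k_0)$ cells, and the standard fact applied to $X\mathbf 1_{\{Y\in C\}}$ gives
$$\|\widehat\Omega-\Omega\|=O_p(k_0\sqrt{d/n_0}).$$

Let $x$ be a unit vector in the range of $P$. Then
$$1/L\le\mathbb E|M(Y)x|^2\lesssim\int\rho^2\{|(I-R)x|^2+(r^Tx)^2\}\,d\pi.$$
On a cell with $\pi(C)\ge k_0^{-2}$ we have $\rho^2\lesssim k_0$ and, by A2,
$$|(I-R)x|+|r^Tx|\lesssim(|B_Cx|+|m_C^Tx|)/\pi(C)+\rho h^{1/4}.$$
By (5.1), the other cells contribute $O(k_0^{-1})$ to the integral. The terms $\rho h^{1/4}$ and the points lying in no cell contribute $O(k_0^{-1/2})$. Thus $x^T\Omega x\gtrsim k_0^{-3}$ for large $n$. The Davis–Kahan theorem gives
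$$\|VV^T-P\|=O_p(k_0^4\sqrt{d/n_0})=o_p(1).$$

From now on we condition on the first $n_0$ observations and treat $V$ as deterministic, with $\|VV^T-P\|\to0$. Put
$$U=PV(V^TPV)^{-1},\quad\Pi=UV^T,\quad\Gamma=U^TU,\quad M_V=V^TMV,\quad K=\mathbb E[M_V\Gamma M_V].$$
Then $V^TU=I_N$ and $\Pi P=P$. The norms of $U-V$, $\Pi-P$ and $\Gamma-I_N$ tend to zero. By (5.7),
$$M=UM_VU^T,\qquad\Lambda=UKU^T,\qquad K=V^T\Lambda V.$$
In particular $K^{-1}$ is bounded. The pair $(V^TX,Y)$ satisfies A1–A3.

**Step 2: estimation of $U$.** Let $\Xi^\circ=\{I-X(X-r)^T\}VM_V$. This is $\Xi$ with the smoothers replaced by their targets, and $\mathbb E\Xi^\circ=U\,\mathbb EM_V^2$.

Given the responses, $X_i$ and the three smoothers in $\Xi_i$ are independent. Expanding the product and using Lemma 5.1 gives, in epoch $t$,
$$\sup_{|u|=1}\mathbb E|u^T(\Xi_i-\Xi_i^\circ)|^2\lesssim\sum_l\mathbb E\int\rho^8(|w^l|^2+\bar b_l^2)\,d\pi\lesssim2^{-t}k(t)+k(t)^{-2s}.\tag{5.8}$$
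Here $k(t)$ is computed with $N$ in place of $d$. Since $s>1/4$, the bound tends to zero as $t\to\infty$. For the boundedly many initial indices, the left side is $O(1)$. It follows that $V^T\overline\Xi_j=K+o_p(1)$.

Given $Y_i$ and the past, $\Xi_i$ has mean
$$\{(I-R)V+r\widehat r_1^T\}(I_N-\widehat R_3+\widehat r_3\widehat r_4^T).$$
By (5.7) this is annihilated by $I-\Pi$, whatever the errors of the smoothers. Hence $(I-\Pi)\Xi_i$ and $(I-\Pi)\Xi_i^\circ$ are martingale differences. With $\mathcal M_j=(I-\Pi)\overline\Xi_j$ we obtain
$$\widehat U_j-U=\mathcal M_j\{K^{-1}+o_p(1)\},\qquad\sup_{|u|=1}\mathbb E|u^T\mathcal M_j|^2\lesssim1/n.\tag{5.9}$$
By (5.8), replacing each $\Xi_i$ by $\Xi_i^\circ$ changes $u^T\mathcal M_j$ by $o(n^{-1/2})$ in $L^2$, uniformly over unit vectors $u$.

**Step 3: estimation of $\Gamma$ and $K$.** Since $V^T\mathcal M_j=0$,
$$U^T\mathcal M_j=(U-V)^T\mathcal M_j=o_p(n^{-1/2}).\tag{5.10}$$
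The two streams are independent, so (5.2) and (5.9) give $\mathcal M_1^T\mathcal M_2=O_p(\sqrt d/n)$. This is $o_p(n^{-1/2})$ because $d=o(n)$. Hence
$$\widehat\Gamma=\Gamma+o_p(n^{-1/2}).\tag{5.11}$$

Apply Proposition 5.1 in dimension $N$, where $\varepsilon_{n,N}=o(n^{-1/2})$. It shows that the linear maps $\widehat K_j(\cdot)$ are $O_p(1)$. Together with (5.3) and (5.11), it also shows that, up to $o_p(n^{-1/2})$, $\widehat K$ is the average over both streams of
$$\psi_V=M_V\Gamma V^TDV+V^TDV\Gamma M_V-M_V\Gamma M_V.$$

**Step 4: the matrix.** Put $\mathcal E=\widehat U-U$ and
$$H=\mathcal EKU^T+UK\mathcal E^T+U(\widehat K-K)U^T.$$
By (5.9) and the singular value decomposition of $A$, we have $\mathbb E\|\mathcal M_i^TA\mathcal M_j\|\lesssim1/n$. Also, $U^TA\mathcal E$, $U^TA^T\mathcal E$ and $\widehat K-K$ are $O_p(n^{-1/2})$. Thus
$$\operatorname{tr}A^T(\widetilde\Lambda_n-\Lambda-H)=O_p(1/n).$$

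By Steps 2 and 3, $\operatorname{tr}A^TH$ is, up to $o_p(n^{-1/2})$, the centred average of $\operatorname{tr}A^T(\chi+\chi^T+U\psi_VU^T)$, where
$$\begin{aligned}\chi&=(I-\Pi)\Xi^\circ U^T=(I-\Pi)\{I-X(X-r)^T\}VV^TM,\\U\psi_VU^T&=M\Pi D\Pi^T+\Pi D\Pi^TM-M^2.\end{aligned}$$
By A1–A3, replacing $\Pi$ and $VV^T$ by $P$ changes this trace by $o(1)$ in $L^2$. It therefore changes the centred average by $o_p(n^{-1/2})$. After the replacement, (5.7) turns $\chi+\chi^T+U\psi_VU^T$ into
$$QDM+MDQ+MDP+PDM-M^2=\psi.$$
Restoring the $n_0=o(n)$ omitted observations changes the average of $\varphi$ by $o_p(n^{-1/2})$. This proves (3.1).

**Step 5: the directions.** The vectors $z_l=V^T\beta_l$, $l\le N$, satisfy $Uz_l=\beta_l$ and $K\Gamma z_l=\lambda_lz_l$. They are orthonormal for the inner product given by $\Gamma$. Put $c_{lj}=z_l^T\Gamma(\widehat K-K)\Gamma z_j$. By (5.11), first-order perturbation of a simple eigenvalue in the fixed dimension $N$ gives
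$$\widehat\lambda_j-\lambda_j=c_{jj}+o_p(n^{-1/2}),\qquad\widehat z_j-z_j=\sum_{l\le N,\ l\ne j}\frac{c_{lj}}{\lambda_j-\lambda_l}z_l+o_p(n^{-1/2}).$$
By (5.10), $P\mathcal E=o_p(n^{-1/2})$. Up to the same order, therefore,
$$c_{lj}=\beta_l^TH\beta_j,\qquad u^T\mathcal Ez_j=\lambda_j^{-1}u^TQH\beta_j.$$
Hence $u^T(\widehat\beta_j-\beta_j)=u^T(\lambda_jI-\Lambda)^+H\beta_j+o_p(n^{-1/2})$. Step 4 allows us to replace $H$ by $\overline\varphi_n$. $\square$

### 5.4. Proof of Theorem 3

**Step 1: reduction.** Suppose that a class contains a law $\mathsf P_0$ and a finite family $(\mathsf P_\omega)$ with the following properties.

1. The $\chi^2$ divergence of the uniform mixture of the $\mathsf P_\omega^{\otimes n}$ from $\mathsf P_0^{\otimes n}$ is at most 1.
2. $\Lambda_{11}(\mathsf P_\omega)-\Lambda_{11}(\mathsf P_0)=\delta>0$ for all $\omega$.
3. Under $\mathsf P_\omega$, the difference $\varphi^\omega_{11}-\varphi^0_{11}$ of the influence functions has mean zero and variance $\lesssim\delta$.

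By property 1, the two error probabilities of any test of $\mathsf P_0$ against the mixture sum to at least $1/2$. By property 2, every estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of these laws.

Suppose next that $\sqrt n\,\delta$ is bounded away from zero along a subsequence, and that $\Lambda_n^*$ is asymptotically linear. Consider the statistic $(\Lambda_n^*-\Lambda(\mathsf P_0)-\overline\varphi^{\,0}_n)_{11}$. Under $\mathsf P_0$ it is $o_p(\delta)$. Under $\mathsf P_\omega$, by property 3, it equals
$$\delta+O_p(\sqrt{\delta/n})+o_p(n^{-1/2})=\delta+o_p(\delta),$$
uniformly in $\omega$. This gives a consistent test, contradicting property 1.

Below, $f$ is a fixed nonzero smooth function supported in $(0,1)$, with $\int f=0$ and $|f|\le1$. The coordinate vectors are $\mathsf e_j$.

**Step 2: part (i).** Let $\mathsf P_0=\mathcal N(0,I)\otimes\operatorname{Unif}[0,1]$, and put
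$$k=\lceil(n/\sqrt d)^{2/(4s+1)}\rceil,\qquad\alpha=c_0k^{-s},$$
with $c_0$ small. For $\theta\in\{\pm1\}^k$ and $v\in\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$, let $\mathsf P_{\theta,v}$ have the following density with respect to $\mathsf P_0$:
$$1+\alpha f_\theta(y)\operatorname{sgn}(x_1)\operatorname{sgn}(v^Tx),\qquad f_\theta(y)=\sum_{j=1}^k\theta_jf(ky-j+1).$$
Both marginals are unchanged, and $Y$ depends on $X$ through two projections. We have
$$r=0,\qquad M=-\frac2\pi\alpha f_\theta\,(\mathsf e_1v^T+v\mathsf e_1^T),\qquad\Lambda_{11}=\frac4{\pi^2}\alpha^2\int f^2\asymp\varepsilon_{n,d},$$
where $\pi$ denotes the usual constant in this step. Assumptions A1–A3 hold for $L\ge L_0$. Property 3 holds because $\varphi^0=0$ and $\|M\|\lesssim\alpha$.

For independent uniform $(\theta,v)$ and $(\theta',v')$,
$$1+\chi^2=\mathbb E\Big\{1+\alpha^2\Big(\int f^2\Big)\frac{\theta^T\theta'}k\,\frac2\pi\arcsin(v^Tv')\Big\}^n\le\mathbb E\exp\Big\{\frac{n^2\alpha^4(v^Tv')^2}{2k}\Big\}\le\Big(1-\frac{n^2\alpha^4}{k(d-1)}\Big)^{-1/2}.$$
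We used $1+x\le e^x$, and then the sub-Gaussian bound for Rademacher sums, first in $\theta$ and then in $v$. Since $n^2\alpha^4/\{k(d-1)\}\le2c_0^4$, property 1 holds.

For the term $n^{-1/2}$, take $k=1$, fix $\theta$ and $v$, and compare $\alpha=c_0$ with $\alpha=c_0(1+n^{-1/2})$. The divergence for one observation is at most $2c_0^2/n$. The two values of $\Lambda_{11}$ differ by order $n^{-1/2}$. Step 1 now proves (i).

**Step 3: part (ii).** Put $\alpha^2=c_0\min(1,\sqrt d/n)$. For $v\in\{0\}^N\times\{\pm(d-N)^{-1/2}\}^{d-N}$, let $b_1=\mathsf e_1+\alpha v$, and let $b_j=\mathsf e_j$ for $2\le j\le N$. With respect to $\mathcal N(0,I)\otimes\operatorname{Unif}[0,N]$, define the density
$$p_v(x,y)=1+\frac18\sum_{j=1}^Nf(y-j+1)\big\{e^{|b_j|^2/2}\cos(b_j^Tx)-1\big\}.$$
Let $p_0$ be the same density with $\alpha=0$. These densities lie in $[1/2,3/2]$ and preserve both marginals. The Gaussian characteristic function gives
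$$r=0,\qquad M(y)=\frac18\sum_jf(y-j+1)b_jb_j^T,\qquad\Lambda=\lambda\sum_j|b_j|^2b_jb_j^T,\qquad\lambda=\frac{\int f^2}{64N}.$$
So A1–A5 hold for $L\ge L_0$, and property 2 holds with $\delta=\lambda\alpha^2$.

For fixed $(x_1,\dots,x_N,y)$, the difference $p_v-p_0$ is a function of the standard normal variable $v^Tx$. It has mean zero and $L^2$ norm $\lesssim\alpha$. In particular, $(X_1,Y)$ has the same law under $p_v$ and $p_0$. Now $\varphi_{11}^0$ depends only on $(X_1,Y)$, and the two functions $M$ differ by $O(\alpha)$ in norm. This gives property 3.

The maximal correlation of two jointly normal variables is the absolute value of their correlation. Since $p_0$ depends only on $(x_1,\dots,x_N,y)$, it follows that
$$\Big|\int(p_v-p_0)(p_{v'}-p_0)/p_0\Big|\le c_1\alpha^2|v^Tv'|.$$
Thus $1+\chi^2\le\mathbb E\exp(c_1c_0\sqrt d\,|v^Tv'|)\le2$ for small $c_0$. Step 1 proves (ii). $\square$

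### 5.5. Proof of Theorem 4

Let $\Lambda(\Theta)$ and $\widehat\Lambda(\Theta)$ now be computed from $Z$, and put
$$\mathcal G(T_1,\dots,T_5)=T_1\Lambda(T_2,T_3,T_4)T_5.$$
This map is affine in each argument, with bounds in operator norm that are free of $d$. Let $f_1,\dots,f_5$ be the matrix functions $S^{-1/2},S,S^{-1},S,S^{-1/2}$. Then $g(S)=\mathcal G(f_1(S),\dots,f_5(S))$, and the target is $g(\Sigma)$.

Put $\nu=\lceil4s\rceil$. Split the sample into $5(\nu+1)+1$ equal folds, discarding a bounded number of observations.

**Step 1: the five matrices.** Give each $f=f_l$ its own $\nu+1$ folds, with unbiased sample covariances $\widehat\Sigma_0,\dots,\widehat\Sigma_\nu$. Following [5], put
$$\widehat T_l=\sum_{j=0}^\nu\frac1{j!}f^{(j)}(\widehat\Sigma_0)[\widehat\Sigma_1-\widehat\Sigma_0,\dots,\widehat\Sigma_j-\widehat\Sigma_0],$$
or zero if $\widehat\Sigma_0$ is singular. Each $\|\widehat\Sigma_i-\Sigma\|$ is $O_p(\sqrt{d/n})$. By Cauchy's integral formula, the derivatives of $f$ near $\Sigma$ are bounded multilinear maps for the operator norm, uniformly in $d$. Hence $\|\widehat T_l-f(\Sigma)\|=o_p(1)$.

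Expand each argument as $(\widehat\Sigma_i-\Sigma)+(\Sigma-\widehat\Sigma_0)$. The terms containing only $\Sigma-\widehat\Sigma_0$ form a Taylor polynomial for $f(\Sigma)$. Its error is $O_p((d/n)^{(\nu+1)/2})=o_p(n^{-1/2})$.

Subtract $f'(\Sigma)[\widehat\Sigma_1-\Sigma]$ from the remaining terms, and take the trace against $A$ with $\|A\|_*\le1$. The result is a bounded number of terms $\operatorname{tr}B^T(\widehat\Sigma_i-\Sigma)$. In each, $B$ is independent of $\widehat\Sigma_i$, and $\|B\|_*=o_p(1)$ by duality. Such a term is conditionally centred, with conditional variance $\lesssim\|B\|_*^2/n$. Therefore, uniformly in $A$,
$$\operatorname{tr}A^T\big(\widehat T_l-f_l(\Sigma)-f_l'(\Sigma)[\widehat\Sigma_1-\Sigma]\big)=o_p(n^{-1/2}).\tag{5.12}$$

**Step 2: assembly.** On the last fold compute $\widehat T_1\widehat\Lambda(\widehat T_2,\widehat T_3,\widehat T_4)\widehat T_5$. The function $\operatorname{tr}A^TT_1\psi^\Theta T_5$ is locally Lipschitz in the five matrices, as a map into $L^2$. At their true values it equals $\operatorname{tr}A^T\psi$. Apply Proposition 5.1 given the other folds. After taking the trace against $A$, the statistic equals $\mathcal G(\widehat T_1,\dots,\widehat T_5)$ plus the mean of $\varphi$ over the last fold, up to $o_p(n^{-1/2})$.

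In $\mathcal G$, replace the $\widehat T_l$ by $f_l(\Sigma)$ one at a time. Each difference has the form $\operatorname{tr}B^T(\widehat T_l-f_l(\Sigma))$. Here $B$ is independent of $\widehat T_l$, and is within $o_p(1)$ in nuclear norm of the corresponding partial derivative at the true values. So (5.12) linearizes each difference. In the linear terms, centring $\widehat\Sigma_1$ at $\mathbb EZ$ instead of the sample mean costs $O_p(1/n)$.

The estimator is the average of this statistic over all cyclic permutations of the folds. Each linear term then becomes a mean over the whole sample. By the chain rule, the five covariance terms add up to the mean of $g'(\Sigma)[(Z-\mathbb EZ)(Z-\mathbb EZ)^T-\Sigma]$. $\square$

## 6. Proof of Lemma 5.1

Let $Y_0\sim\pi$ be independent of the sample. If $y$ lies in no cell, then $w(y)=0$ and $\bar b(y)\lesssim1$. By (5.1), such points contribute $O(k^{-2s})$ to the second bound in (b), and nothing to the other integrals. It suffices to prove the bounds separately on occupied cells and on empty cells.

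**Step 1: leverage in an occupied cell.** Put $\ell(y)=z(y)^TG_C^{-1}z(y)$, so that $|w(y)|^2\le\ell(y)$. For a vector $x=(x_0,x')$ and $Y_i\in C$,
$$x_0^2\le2(x^Tz(Y_i))^2+2p|x'|^2.$$
Average this over the cell and use $\tau_C\le2n_C$. We get $\tau_C|x|^2\lesssim x^TG_Cx$, and hence
$$\ell(y)\lesssim1/\tau_C\le1.\tag{6.1}$$

We now use a leave-one-out argument, as in [11]. Given $n_C\ge1$ and $Y_0\in C$, the $n_C+1$ responses in $C$ are exchangeable. The Sherman–Morrison formula gives
$$\frac{\ell(Y_0)}{1+\ell(Y_0)}=z(Y_0)^T\{G_C+z(Y_0)z(Y_0)^T\}^{-1}z(Y_0).$$
The corresponding quantities for the $n_C+1$ responses sum to at most $p+1$. By (6.1), the conditional mean of $\ell(Y_0)$ is therefore $\lesssim1/(n_C+1)$. The binomial law of $n_C$ gives $\mathbb E\{\pi(C)/(n_C+1)\}\le1/m$. Setting $\ell=0$ on empty cells, we obtain
$$\mathbb E\int_C\ell\,d\pi\lesssim1/m,\qquad\mathbb E\int_Cn_C\,\ell\,d\pi\lesssim\pi(C).\tag{6.2}$$

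**Step 2: the bounds on occupied cells.** On $C$, Taylor's formula writes $\mu$ as a polynomial in $(y-c)/h$ plus a remainder of norm $\lesssim\rho h^s$. The nonconstant coefficients have norm $\lesssim\rho h$. Moreover,
$$\sum_iw_i(y)z(Y_i)-z(y)=-\tau_CJG_C^{-1}z(y).$$
This vector has first coordinate zero and squared length at most $\tau_C\ell(y)$. Also $(\sum_i|w_i|)^2\le n_C\ell$. Hence
$$\bar b^2\lesssim\tau_C\ell h^2+n_C\ell h^{2s}+h^{2s}\lesssim\ell h^2+n_C\ell h^{2s}+h^{2s}.$$
With (6.1), this proves (a).

By (6.2), the contribution of an occupied cell to $\mathbb E\int|w|^2d\pi$ is $\lesssim1/m$. Its contribution to $\mathbb E\int\bar b^2d\pi$ is $\lesssim h^2/m+\pi(C)h^{2s}$. Multiplying by $\rho^8$ and summing with (5.1) gives (b).

For (c), each $w_i$ is supported, among occupied cells, on the cell of $Y_i$. The Cauchy–Schwarz inequality and (6.2) give the bound
$$\sum_C\mathbb E\Big(\int_C\ell\,d\pi\Big)\int_Cf^2d\pi\lesssim\frac1m\int f^2d\pi.$$

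**Step 3: (a) and (b) on empty cells.** Here the weights are nonnegative and sum to one or zero, so (a) holds. Since $\pi(C)(1-\pi(C))^m\le1/m$, the first bound in (b) follows from (5.1).

For the second bound, fix $I_j$. Call one of $Y_0,\dots,Y_m$ *isolated* if it lies in $I_j$ and is alone in its cell. There are at most $k_j$ isolated points. At most one of them has no other point to its left in $I_j$. For each of the others, let $\Delta$ be the distance to the nearest point on its left. These distances sum to at most one.

If $Y_0$ is one of the latter points, the observations averaged in $\widehat\mu(Y_0)$ lie within $\Delta+h$ of it. Assumption A2 then gives $\bar b(Y_0)^2\lesssim(\Delta+h)^{1/2}$. By the Cauchy–Schwarz inequality, the sum of $(\Delta+h)^{1/2}$ over these points is at most $\sqrt{2k_j}$. Exchangeability yields
$$\mathbb E\big[\bar b(Y_0)^2\mathbf 1_{\{Y_0\text{ isolated}\}}\big]\lesssim\frac{1+\sqrt{2k_j}}{m+1}.$$
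Multiply by $\rho(j)^8$ and sum over $j$. By (5.1), the total is $\lesssim\sqrt k/m$.

**Step 4: (c) on empty cells.** Put
$$\mathcal K(y,y')=\mathbb E\Big[\sum_iw_i(y)w_i(y')\,\mathbf 1_{\{y\text{ and }y'\text{ lie in empty cells}\}}\Big].$$
The quantity inside the expectation is at most one. It vanishes unless $y$ and $y'$ borrow from the same cell. In that case the closed interval between them contains no sample point.

For fixed $y$, at most one of $Y_0,\dots,Y_m$ can be the unique smallest point in $[y,\infty)$. The same holds for the unique largest point in $(-\infty,y]$. By exchangeability,
$$\int\mathcal K(y,y')\,d\pi(y')\le\frac2{m+1}.$$
The kernel $\mathcal K$ is symmetric and nonnegative, and $2f(y)f(y')\le f(y)^2+f(y')^2$. Therefore
$$\iint\mathcal K(y,y')f(y)f(y')\,d\pi(y)\,d\pi(y')\le\frac2{m+1}\int f^2d\pi.$$
This is (c) on empty cells. $\square$
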